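# Extending Causal Graphs with the Fewest New V-Structures: Parameterized Algorithms and Inapproximability

Claude

*Autonomous unpublished manuscript*

## Abstract

A partially directed acyclic graph (PDAG) is extendable if its undirected edges can be oriented without creating a directed cycle or a new v-structure. This can be tested in cubic time, but graphs learned from finite samples may fail the test. We ask how close to a consistent extension one can get in that case, that is, how to orient the graph acyclically with the fewest new v-structures. The problem contains the directed feedback arc set problem. We show that it is fixed-parameter tractable: an orientation with at most $k$ new v-structures can be found in time $f(k)\cdot n^{O(1)}$ whenever one exists. In contrast, unless P = NP, no polynomial-time algorithm approximates the optimum within a factor of $2^{\log^{1-\varepsilon} n}$.

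## 1 INTRODUCTION

Constraint-based causal discovery first learns a partially directed graph and then looks for a directed acyclic graph (DAG) that agrees with it [Verma and Pearl, 1992]. The DAG has to keep the skeleton and the arcs, and it may not contain any additional v-structure. With finite samples, erroneous independence tests can produce a graph for which no such *consistent extension* exists.

Dor and Tarsi [1992] decide extendability by repeatedly deleting a *potential-sink*. Wienöbst et al. [2021] implemented this approach in time $O(n^3)$ and proved a matching conditional lower bound for combinatorial algorithms. Luttermann et al. [2023] gave simpler variants. All these algorithms report failure once no potential-sink is left, whether the input misses extendability by one v-structure or by thousands.

We study the corresponding optimization problem. Let $\mathrm{opt}(G)$ be the least number of new v-structures in an acyclic orientation of a PDAG $G$. We obtain two main results.

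- An orientation with at most $k$ new v-structures can be found, if there is one, in time $f(k)\cdot n^{O(1)}$. No assumption on degrees, treewidth, or the number of undirected edges is needed.
- For every $\varepsilon>0$, approximating $\mathrm{opt}(G)$ within $2^{\log^{1-\varepsilon}n}$ is NP-hard.

Table 1 gives an overview. The first result is a complexity classification and not a practical method, as $f$ comes from repeated applications of Ramsey's theorem.

Table 1: The complexity of orienting a PDAG with few new v-structures.

| Task | Bound | Source |
|---|---|---|
| $\mathrm{opt}(G)=0$? | time $O(n^3)$ | Wienöbst et al. [2021] |
| $\mathrm{opt}(G)\le k$? | time $n^{O(k)}$ | exhaustive search |
| | time $f(k)\cdot n^{O(1)}$ | Thm. 6.1 |
| approximation | ratio $n$ | Obs. 2.4 |
| | ratio $2^{\log^{1-\varepsilon}n}$ is NP-hard | Thm. 3.3 |

Extendability generalizes both acyclicity and chordality, and the closest earlier results concern these two cases. Directed feedback arc set is fixed-parameter tractable [Chen et al., 2008] and has a polylogarithmic approximation [Even et al., 1998]. It is a special case of our problem (Observation 3.1), so the first property carries over to all PDAGs while the second does not. Editing a graph into a chordal one is also fixed-parameter tractable [Kaplan et al., 1999, Cao and Marx, 2016], but those problems change the skeleton. Radhakrishnan et al. [2017] proved that *maximizing* the number of v-structures on a skeleton is NP-hard. We are not aware of an earlier fixed-parameter algorithm for the minimum, even for undirected inputs.

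The main difficulty is that the constraints are disjunctive: an induced path $a-b-c$ only demands that $b$ precede $a$ *or* $c$. We show that this freedom largely disappears below a directed induced path on three vertices, and that such a path can be found by bounded branching. We then replace parts of a solution by equally cheap parts that eliminate at least the same vertices. This follows the pushing idea behind important separators [Marx, 2006, Chen et al., 2008], with a Ramsey argument in place of submodularity. We also use a theorem of Baswana et al. [2018], which is closely related to the anti-isolation lemma [see Pilipczuk and Wahlström, 2018].

Sec. 2 fixes the notation and Sec. 3 contains the lower bounds. Sec. 4 and Sec. 5 develop the tools from which the algorithm is assembled in Sec. 6.

## 2 PRELIMINARIES

A PDAG $G=(V,E,A)$ has $n$ vertices, undirected edges $E$, and arcs $A$, and it contains no directed cycle. Adjacency and the closed neighborhood $N[v]$ refer to the skeleton. An *induced path* $abc$ consists of a *center* $b$ and two distinct nonadjacent neighbors $a,c$ of $b$. It is a *v-structure* if $a\to b\leftarrow c$. All other induced paths are called *triples*, and $abc$ and $cba$ are the same triple. For a set $Z$ of triples, $V(Z)$ is the set of their vertices. We identify induced subgraphs with their vertex sets.

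An *ordering* of $G$ is a linear order $\sigma$ of $V$ in which every arc points forward. Directing all edges forward gives a DAG, to which the terms *parent*, *child*, and *descendant* refer. The set $\mathrm{de}_\sigma(v)$ of descendants includes $v$. A path is *increasing* if its vertices appear in the order of $\sigma$. Every increasing induced path is a triple.

The ordering *violates* a triple if the center comes last among its three vertices. The violated triples are exactly the new v-structures, and their number is the *cost* of $\sigma$. We write $\mathrm{vio}_\sigma(S)$ for the set of violated triples with center in $S$.

**Problem 2.1.** MIN-EXT

*Instance: A PDAG $G$ and an integer $k$.*

*Result: An ordering of cost at most $k$ if there is one; otherwise $\perp$.*

We build orderings from back to front, treating a set $Z$ of triples as paid for.

**Definition 2.2.** *A* $Z$-sink *of an induced subgraph $H$ is a vertex $v$ without outgoing arcs in $H$ such that every triple of $H$ with center $v$ lies in $Z$. Given a set $X$ of* protected *vertices, the* closure $\mathrm{cl}(Z)$ *is the set of vertices removed from $G$ by exhaustively deleting $Z$-sinks outside $X$.*

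The $\emptyset$-sinks are the potential-sinks of Dor and Tarsi. A $Z$-sink remains one when other vertices are deleted, so the closure does not depend on the order of deletion. The set $X$ is arbitrary but fixed until Sec. 6.

**Observation 2.3.**

1. *No arc leaves $\mathrm{cl}(Z)$. Every ordering of $G-\mathrm{cl}(Z)$ can be continued to an ordering $\sigma$ of $G$ with $\mathrm{vio}_\sigma(\mathrm{cl}(Z))\subseteq Z$.*
2. *Let $S\subseteq V\setminus X$ be closed under descendants in $\sigma$. If every triple of $\mathrm{vio}_\sigma(S)$ lies in $Z$ or has its center in $\mathrm{cl}(Z)$, then $S\subseteq\mathrm{cl}(Z)$.*
3. *If every triple of $Z$ lies in $Z'$ or has its center in $\mathrm{cl}(Z')$, then $\mathrm{cl}(Z)\subseteq\mathrm{cl}(Z')$.*

*Proof.* For (1), append the deleted vertices in reverse order. For (2), the last vertex of $S\setminus\mathrm{cl}(Z)$ would be an unprotected $Z$-sink of $G-\mathrm{cl}(Z)$. For (3), apply (2) to the ordering from (1). □

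Deleting a vertex without outgoing arcs costs the number of remaining triples centered at it. This suggests a greedy method.

**Observation 2.4.** *Always deleting a cheapest vertex without outgoing arcs gives an ordering of cost at most $n\cdot\mathrm{opt}(G)$.*

*Proof.* In each step, the remaining vertex that comes last in an optimal ordering can be deleted at cost at most $\mathrm{opt}(G)$. □

We describe our algorithms as *branching procedures*. Such a procedure has no access to the ordering $\sigma$ under discussion, but it may guess. The number of guesses and the number of options per guess are bounded by a computable function of the parameter, and each run takes polynomial time. A run is aborted if a step is undefined or a stated bound is exceeded. The procedure *finds* an object if some run outputs it. Executing all runs yields a list of bounded length that does not depend on $\sigma$.

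## 3 LOWER BOUNDS

**Observation 3.1.** *Directed feedback arc set reduces to* MIN-EXT *with the same optimum.*

*Proof.* Replace every arc $(x,y)$ by $x\to p-q\to y$ with new vertices $p,q$. Only the triples $xpq$ can be violated, and if $xpq$ is not violated, then $x$ precedes $y$. Conversely, any order of the original vertices can be completed so that $xpq$ is violated only if $y$ precedes $x$. □

Triples with two undirected edges can also simulate disjunctions, which makes approximation much harder.

**Fact 3.2** (Dinur and Safra, 2004)**.** *For every $\varepsilon>0$, it is NP-hard to approximate within $2^{\log^{1-\varepsilon}N}$ the least number of true variables in a satisfying assignment of a monotone formula of size $N$.*

**Theorem 3.3.** *For every $\varepsilon>0$, it is NP-hard to approximate $\mathrm{opt}(G)$ within $2^{\log^{1-\varepsilon}n}$.*

*Proof.* Take a monotone formula with binary gates, output gate $r$, a total of $N$ gates and variables, and optimum $t\ge1$. Put $M=N^2$ and $L=N^3$. Create a vertex for each gate and each variable, and add the following gadgets. All cliques are undirected.

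- An AND gate gets arcs to both of its inputs.
- An OR gate $g$ with inputs $g_1,g_2$ gets an arc to a new vertex $o_g$. Add cliques $Q_{g,1},Q_{g,2}$ of size $M$, with $o_g-q\to g_i$ for all $q\in Q_{g,i}$.
- A variable $x$ gets an arc to a new vertex $p_x$. Add a clique $Q_x$ of size $L$, with $p_x-q\to r$ for all $q\in Q_x$.

The result is a PDAG $G$ with $O(N^4)$ vertices. It suffices to prove $tL\le\mathrm{opt}(G)\le(t+1)L$.

For the upper bound, take an optimal assignment. For each true variable $x$, delete $p_x$ at cost $L$ and then $x$. Next, delete the true gates bottom-up. AND gates are free. For an OR gate $g$ with a deleted input $g_i$, delete $Q_{g,i}$ for free, then $o_g$ at cost $M$, and then $g$. Once $r$ is gone, all cliques $Q_x$, the remaining vertices $p_x$, and the remaining variables can be deleted for free. Treat the remaining gates as before and delete the leftover cliques. The total cost is at most $tL+NM=(t+1)L$.

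For the lower bound, note that $M^2\ge tL$, and consider an ordering of cost below $M^2$. Every AND gate precedes both inputs. Every OR gate $g$ precedes at least one, since otherwise both of its cliques precede $o_g$ at cost at least $M^2$. Hence, setting the variables after $r$ to true satisfies the formula. For each such variable $x$, all $L$ triples $x\,p_x\,q$ with $q\in Q_x$ are violated. □

## 4 FORCING PATHS AND ANCHORS

If $a$ precedes $b$ and the triple $abc$ is not violated, then $b$ precedes $c$. We follow chains of such implications.

**Definition 4.1.** *A* forcing path *from $(u,v)$ is a path $(v_0,\dots,v_r)$ with $v_0=u$, $v_1=v$, and $r\ge2$ such that $v_0v_1v_2$ is a triple and, for $2\le i<r$, there is an arc $v_i\to v_{i+1}$ or $v_{i-1}v_iv_{i+1}$ is a triple. Let $F_\sigma(u,v)$ be the set of last vertices of increasing forcing paths from $(u,v)$.*

*The pair $(u,v)$ is an* anchor *of $\sigma$ if $F_\sigma(u,v)\neq\emptyset$, the set $\mathrm{de}_\sigma(u)$ avoids $X$, and $u$ lies in no triple of $\mathrm{vio}_\sigma(\mathrm{de}_\sigma(u))$. Its* load *is $|\mathrm{vio}_\sigma(\mathrm{de}_\sigma(u))|$.*

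**Lemma 4.2.** *If $(u,v)$ is an anchor of $\sigma$, then $F_\sigma(u,v)$ is closed under descendants.*

*Proof.* Let $(v_0,\dots,v_r)$ be an increasing forcing path and $y$ a child of $v_r$. If some $v_j$ is not adjacent to $y$, take the largest such $j$. Then $(v_0,\dots,v_{j+1},y)$ is an increasing forcing path. Otherwise $u\,y\,v_2$ is an induced path whose center comes last. As $(u,v)$ is an anchor, this path is a v-structure of $G$. Thus $v_2\to y$ is an arc, and $(v_0,v_1,v_2,y)$ is an increasing forcing path. □

The set $F_\sigma(u,v)$ is unknown to the algorithm. The following result lets us find an element of it in any set that it meets.

**Fact 4.3** (Baswana et al., 2018)**.** *Given a digraph $D$, a source $s$, and an integer $h$, one can compute in time $2^h|D|^{O(1)}$ a spanning subgraph $D'$ with all in-degrees at most $2^h$ such that, after the removal of any $h$ or fewer arcs, $s$ reaches the same vertices in $D'$ as in $D$.*

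**Lemma 4.4.** *Given $(u,v)$, $k$, and $Y\subseteq V$, one can compute in time $4^kn^{O(1)}$ a list of at most $4^k$ ordered triples $(a,b,c)$ with the following properties. Each $c$ reaches $Y$ along zero or more arcs. Whenever $(u,v)$ is an anchor of $\sigma$ of load at most $k$ and $F_\sigma(u,v)$ meets $Y$, some increasing forcing path from $(u,v)$ ends with a listed triple.*

*Proof.* Build a digraph with a source, a target, a node for every ordered pair of adjacent vertices, and two nodes $t^-,t^+$ for every ordered triple $t=(a,b,c)$. Its arcs are:

- from the source to $t^-$, if $(a,b)=(u,v)$;
- $(a,b)\to t^-\to t^+\to(b,c)$;
- $(p,q)\to(q,r)$, if $q\to r$ is an arc of $G$;
- from $t^+$ to the target, if $c$ reaches $Y$ along arcs.

Remove the at most $2k$ arcs $t^-\to t^+$ with $t\in\mathrm{vio}_\sigma(\mathrm{de}_\sigma(u))$. By induction on the length, the remaining walks from the source trace exactly the increasing forcing paths. Such a path uses only arcs after its last triple, so the target is reachable if $F_\sigma(u,v)$ meets $Y$. Apply Fact 4.3 with $h=2k$ and list the in-neighbors of the target in $D'$. □

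Next we show how to find anchors. Repeatedly guessing a child does not suffice, since this may stay inside a large clique for many steps.

**Lemma 4.5.** *There is a branching procedure with parameter $w$ that receives a PDAG $H$, a vertex $z$, and a set $B$ of triples, and has the following property. Let $\sigma$ be an ordering of $H$ such that $\mathrm{de}_\sigma(z)$ contains no $B$-sink. Let $W$ be an unknown set of at most $w$ vertices that contains the centers of $\mathrm{vio}_\sigma(\mathrm{de}_\sigma(z))$. Then the procedure finds*

- *a triple in $\mathrm{vio}_\sigma(\mathrm{de}_\sigma(z))\setminus B$, or*
- *an increasing induced path $abc$ with $a\in\mathrm{de}_\sigma(z)\setminus(W\cup\{z\})$.*

*Proof.* A *hit below $y$* is a violated triple with center in $\mathrm{de}_\sigma(y)$, or an increasing induced path that starts in $\mathrm{de}_\sigma(y)$.

**Claim 4.6.** *Given $y\in\mathrm{de}_\sigma(z)$, a hit below $y$ can be found with $O(1)$ binary guesses.*

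*Proof of the claim.* Call a vertex without outgoing arcs a *leaf*. Edges between leaves are undirected. For a leaf $v$, let $P(v)$ be the set of pairs $\{p,q\}$ for which $pvq$ is a triple. For leaves $v,v'$, write $v'\prec v$ if $N[v']\subseteq N[v]$ and $P(v')\subsetneq P(v)$. This is a strict partial order.

We first describe a *descent* from a leaf $v\in\mathrm{de}_\sigma(y)$ with a pair $\{p,q\}\in P(v)$. If $pvq$ is violated, it is a hit. Otherwise, guess an end that is a child of $v$, say $p$, and follow arcs from $p$ to a leaf $v'$. The path $v,p,\dots,v'$ is increasing. Check the following cases in turn.

1. Two vertices of this path are nonadjacent. A closest such pair and a vertex between them form a hit.
2. There is an $x\in N[v']\setminus N[v]$. The triple $v\,v'x$ is violated or increasing, hence a hit.
3. There is a pair $\{x,x'\}\in P(v')\setminus P(v)$. As $N[v']\subseteq N[v]$, we have $x\to v\leftarrow x'$. So $x\,v'x'$ is violated.
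4. We have $\{p,q\}\in P(v')$. The triple $p\,v'q$ is violated or increasing.

If no case applies, the descent returns a leaf $v'\prec v$ with $v'\in N[p]$ and $\{p,q\}\notin P(v')$. In particular, a descent from a $\prec$-minimal leaf of $\mathrm{de}_\sigma(y)$ always gives a hit. A starting pair exists because such a leaf is not a potential-sink.

Now follow arcs from $y$ to a leaf $v$, and take a minimal leaf $m\preceq v$. If $m=v$ or $m$ is a child of $v$, descend from $m$. It remains to treat the case that $m$ is a parent of $v$.

If $N[m]=N[v]$, take $\{p,q\}\in P(v)\setminus P(m)$. Then $p\to m\leftarrow q$, so $pvq$ is violated. Otherwise, take $p\in N[v]\setminus N[m]$ and descend from $v$ with the pair $\{p,m\}$. The end that is a child of $v$ can only be $p$. Unless we get a hit, we obtain a leaf $v'\prec v$ with $v'\in N[p]$ and $\{p,m\}\notin P(v')$. This forces $m\notin N[v']$, as an edge between $m$ and $v'$ would be undirected. Take a minimal leaf $m'\preceq v'$. Then $m\notin N[m']$, so $m\,v\,m'$ is a triple. Either it is violated, or $m'$ is a child of $v$ and we descend from $m'$. ◇

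The procedure works in rounds with a current vertex $z'$, initially $z$. If $z'$ has an outgoing arc, let $y$ be its head. Otherwise $z'$ is the center of a triple outside $B$. We guess whether this triple is violated and, if so, output it. If not, we guess an end $y$ of it that is a child of $z'$.

Find a hit below $y$. If it is an increasing path whose first vertex is guessed to lie outside $W$, output it. Otherwise its center or its first vertex is a proper descendant of $z'$ in $W$, and this vertex becomes the current one. There are at most $w+1$ rounds. □

## 5 SHORT LISTS OF PARTIAL SOLUTIONS

Our algorithm stores, for every pair $(u,v)$, a list of sets of triples that may eliminate $F_\sigma(u,v)$. In this section we show that the lists can be kept short.

**Definition 5.1.** *Fix $(u,v)$ and $k$. A set is* relevant *if it equals $F_\sigma(u,v)$ for an ordering in which $(u,v)$ is an anchor of load at most $k$. A list $\mathcal L'$* represents *a list $\mathcal L$ if, for every relevant $F$ and every $Z\in\mathcal L$ with $F\subseteq\mathrm{cl}(Z)$, there is a $Z'\in\mathcal L'$ with $F\subseteq\mathrm{cl}(Z')$ and $|Z'|\le|Z|$.*

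**Theorem 5.2.** *There is a computable function $g$ such that every list $\mathcal L$ of sets of at most $k$ triples is represented by a list of at most $g(k)$ such sets. This list can be computed in time $g(k)\cdot|\mathcal L|\cdot n^{O(1)}$.*

*Proof.* We prove the following statement by induction on $p$. There is a number $N_p$, computable from $k$ and $p$, such that any list of at least $N_p$ sets $Z_j$ of size at most $k$, with a common subset $C$ and $|Z_j\setminus C|\le p$, is represented by a shorter list. The proof is constructive, so the theorem follows by repeated application with $p=k$ and $C=\emptyset$.

For $p=0$, all sets are equal and $N_0=2$. Let $p\ge1$. It suffices to shorten a sublist. We pass to sublists a constant number of times, and each of them can be made as long as required by increasing $N_p$.

*Step 1: A common vertex.* Let $H=G-\mathrm{cl}(C)$. Apply Lemma 4.4 in $G$ with $Y=H$, and let $T$ be the set of last vertices of the listed triples. As no arc leaves $\mathrm{cl}(C)$, we have $T\subseteq H$. Every relevant set meets $T$ or lies in $\mathrm{cl}(C)$. Hence, if two members have closures disjoint from $T$, we replace both by $C$ and are done. Otherwise, pass to a sublist whose closures all contain the same $z\in T$.

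Let $\sigma_j$ be an ordering of $H$ that ends with $\mathrm{cl}(Z_j)\cap H$ in reverse order of deletion. We write $\mathrm{de}_j$ and $F_j$ for the corresponding sets in $H$. The set $\mathrm{de}_j(z)$ avoids $X$ and contains no $C$-sink of $H$. All violated triples centered in it belong to $Z_j$.

*Step 2: A common anchor.* By the sunflower lemma [Erdős and Rado, 1960], we may assume that any two of the sets $V(Z_j)$ intersect in the same set $K$. Note that $V(C)\subseteq K$. We may also assume that the $\sigma_j$-last vertex of $(K\cup\{z\})\cap\mathrm{de}_j(z)$ is the same for all $j$, and we rename it $z$. Now no proper descendant of $z$ lies in $K$.

Apply Lemma 4.5 with $B=C$ and $W=V(Z_j)$, and pass to a sublist on which the same output is correct. If the output is a violated triple, then it lies in every $Z_j\setminus C$. We add it to $C$ and use induction.

Otherwise the output is an increasing path, and we let $\nu_0$ be the pair of its first two vertices. Call a pair $(a,b)$ *free for $j$* if
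$$a\in\mathrm{de}_j(z)\setminus(V(Z_j)\cup\{z\})\quad\text{and}\quad F_j(a,b)\ne\emptyset .$$
Then $\nu_0$ is free for every $j$, and free pairs are anchors. For a free pair, let $\mu_j(a,b)$ be the number of triples of $Z_j$ centered in $F_j(a,b)$. None of these triples lies in $C$, because $F_j(a,b)$ avoids $K$. Their number is positive, since by Lemma 4.2 the last vertex of $F_j(a,b)$ would otherwise be a potential-sink of $H$. For pairs that are not free, put $\mu_j=0$.

*Step 3: A homogeneous sublist.* Assume that $\mu_j(\nu_0)$ is the same for all $j$. The *pairs of $Z_i$* are the at most $2k$ pairs $(a,b)$ with $abc\in Z_i$ for some $c$, numbered arbitrarily. For $i<j$, color $\{i,j\}$ by two vectors: the values of $\mu_j$ on the pairs of $Z_i$, and the values of $\mu_i$ on the pairs of $Z_j$. By Ramsey's theorem, we may assume that the list is $Z_1,\dots,Z_m$ and that all colors agree.

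*Step 4: An exchange.* Fix $1<j<m$. Among $\nu_0$ and the pairs of $Z_1$ and $Z_m$, choose a pair $(a,b)$ that is free for $j$ and has $b$ as late as possible in $\sigma_j$. Put $\ell=m$ if it is $\nu_0$ or a pair of $Z_1$, and $\ell=1$ otherwise. By Step 3, $\mu_\ell(a,b)=\mu_j(a,b)$. In particular, the pair is free for $\ell$. We claim that
$$F_j(a,b)\subseteq F_\ell(a,b).$$

Let $(v_0,\dots,v_r)$ be a forcing path from $(a,b)$ that is increasing in $\sigma_j$, and suppose that $v_{i-1}v_iv_{i+1}\in Z_\ell$. Then $i\ge2$, as $a\notin V(Z_\ell)$. The vertex $v_{i-1}$ lies in $V(Z_\ell)\setminus K$, hence outside $V(Z_j)$. Thus $(v_{i-1},v_i)$ is a pair of $Z_\ell$ that is free for $j$, contradicting the choice of $(a,b)$. So the path uses no triple of $Z_\ell$. Its first edge is increasing in $\sigma_\ell$ and lies in $\mathrm{de}_\ell(z)$. By induction along the path, the whole path is increasing in $\sigma_\ell$, which proves the claim.

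Obtain $Z_j'$ from $Z_j$ by removing the triples centered in $F_j(a,b)$ and adding those of $Z_\ell$ centered in $F_\ell(a,b)$. Then $C\subseteq Z_j'$ and $|Z_j'|\le|Z_j|$. The closure of $Z_j'$ contains $\mathrm{cl}(C)$ and, by Observation 2.3(2) applied in $H$, also $F_\ell(a,b)$. By the claim and Observation 2.3(3), it contains $\mathrm{cl}(Z_j)$. Hence we may replace $Z_j$ by $Z_j'$.

Every $Z_j'$ contains one of the at most $2k$ triples of $(Z_1\cup Z_m)\setminus C$. For large $m$, at least $N_{p-1}$ of them contain the same one. We add it to $C$ and use induction. □

## 6 A FIXED-PARAMETER ALGORITHM

This section is devoted to the proof of our main result.

**Theorem 6.1.** MIN-EXT *can be solved deterministically in time $f(k)\cdot n^{O(1)}$ for a computable function $f$.*

We first prove a weaker version that allows cost $k!$. The resulting ordering then guides the exact algorithm.

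Both stages use the following scheme, called COVER, for an anchor $(u,v)$ of an unknown ordering $\sigma$. Put $F=F_\sigma(u,v)$. The scheme maintains two sets $Z$ and $B$ of triples, initially empty, and the graph $H=G-\mathrm{cl}(Z\cup B)$. It stops when it guesses that $F\cap H=\emptyset$. Until then, each round performs one of two steps.

- **(a)** Find a triple in $\mathrm{vio}_\sigma(F\cap H)\setminus B$ and add it to $B$.
- **(b)** Find an increasing induced path $abc$ inside $F\cap H$. Update $Z$ so that $\mathrm{cl}(Z\cup B)$ loses no vertex and gains all descendants of $c$ in $H$.

There are at most $|\mathrm{vio}_\sigma(F)|$ rounds, because $\mathrm{vio}_\sigma(F\cap H)\setminus B$ shrinks in each of them. For step (b), note that the last descendant of $c$ in $H$ is not a $B$-sink, so it is the center of a violated triple outside $B$.

If $F\cap H\neq\emptyset$, Lemma 4.4 with $Y=H$ finds a vertex $z\in F\cap H$. For any such $z$, all descendants lie in $F$, and none is a $B$-sink of $H$. Therefore Lemma 4.5, applied to $H$, $z$, and $B$, finds the triple or the path required for a round.

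**Lemma 6.2.** *For $k\ge1$, one can compute an ordering of cost at most $k!$, or conclude that $\mathrm{opt}(G)>k$, in time $f(k)\cdot n^{O(1)}$.*

*Proof.* Let $X=\emptyset$. Add new vertices $u_0\to v_0\to w_0$ and arcs from $w_0$ to all vertices of $G$. No new triple can be violated.

For $s=0,\dots,k$ and every ordered pair $\nu$ of adjacent vertices, we compute a list $\mathcal A(s,\nu)$ of at most $g(k!)$ sets of size at most $s!$. It has the following property: if $\nu$ is an anchor of $\sigma$ of load at most $k$ and $|\mathrm{vio}_\sigma(F_\sigma(\nu))|\le s$, then $F_\sigma(\nu)$ lies in the closure of a member.

For $s=0$, the list containing only $\emptyset$ works by Observation 2.3(2). For $s\ge1$, run COVER from every pair for at most $s$ rounds. In step (b), guess a member of $\mathcal A(s-1,(a,b))$ and add it to $Z$. Each run outputs $Z\cup B$, which has size at most $s\cdot(s-1)!$. Collect the outputs for all pairs in one list. For each $\nu$, shorten this list by Theorem 5.2 to obtain $\mathcal A(s,\nu)$.

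To see that this is correct, fix $\sigma$ and $\nu$. Among the anchors $(u,v)$ of load at most $k$ with
$$\mathrm{vio}_\sigma(F_\sigma(u,v))=\mathrm{vio}_\sigma(F_\sigma(\nu)),$$
choose one with $u$ as late as possible. Consider COVER from $(u,v)$, where Lemma 4.5 is used with $W=V(\mathrm{vio}_\sigma(\mathrm{de}_\sigma(u)))$. In step (b), the pair $(a,b)$ is an anchor of load at most $k$ with $a\in F_\sigma(u,v)$. By the choice of $u$, the set $\mathrm{vio}_\sigma(F_\sigma(a,b))$ is a proper subset of $\mathrm{vio}_\sigma(F_\sigma(u,v))$. Hence some member of $\mathcal A(s-1,(a,b))$ eliminates $F_\sigma(a,b)$, which contains all descendants of $c$. The closure of the output therefore contains $F_\sigma(u,v)$. By Observation 2.3(2), it also contains $F_\sigma(\nu)$.

If $\mathrm{opt}(G)\le k$, then $(u_0,v_0)$ is an anchor of load at most $k$ in an optimal ordering $\sigma$, and $F_\sigma(u_0,v_0)$ contains all vertices of $G$. So some member of $\mathcal A(k,(u_0,v_0))$ eliminates all of $G$. It gives an ordering of cost at most $k!$. □

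From now on, fix an ordering $\pi$ of $G$ of cost at most $k!$ and protect the set $X=V(\mathrm{vio}_\pi(V))$. Unless $\pi$ is mentioned, all notions still refer to the unknown ordering $\sigma$.

**Lemma 6.3.** *In time $f(k)\cdot n^{O(1)}$ one can compute, for all $s\le k$ and all ordered pairs $\nu$ of adjacent vertices, a list $\mathcal F(s,\nu)$ of length at most $g(k)$ with the following property. If $\nu$ is an anchor of $\sigma$ of load at most $s$, then some member $Z$ satisfies*
$$F_\sigma(\nu)\subseteq\mathrm{cl}(Z)\quad\text{and}\quad|Z|\le|\mathrm{vio}_\sigma(F_\sigma(\nu))|.$$

*Proof.* Call a pair $(u,v)$ *forward* if $u<_\pi v$, and *backward* otherwise. We process $s=0,\dots,k$ in turn. For each $s$, we first process the forward pairs in decreasing $\pi$-order of $u$, and then the backward pairs in increasing $\pi$-order of $u$. For each pair we run COVER as specified below and shorten the list of outputs by Theorem 5.2.

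Let $(u,v)$ be an anchor of $\sigma$ of load at most $s$, and put $F=F_\sigma(u,v)$. The increasing forcing paths from $(u,v)$ avoid $X$, so $\pi$ violates none of their triples. Consequently:

$(\ast)$ *Once such a path takes a step that increases in $\pi$, all its later steps do.*

In particular, if $(u,v)$ is forward, then all vertices of $F$ are $\pi$-later than $u$.

During the run, write $U=\mathrm{cl}(Z)$. For the analysis, we maintain a set $M\subseteq F\cap U$, initially empty, such that
$$|Z|\le|\mathrm{vio}_\sigma(M)|\quad\text{and all children of vertices in }M\text{ lie in }U.\tag{I}$$
Put $W=V\big(Z\cup\mathrm{vio}_\sigma(\mathrm{de}_\sigma(u))\big)$, so that $|W|\le6k$. Call $y\in F\cap H$ *marked* if $y$, or a parent of $y$ in $\mathrm{de}_\sigma(u)$, is the center of a violated triple.

**Claim 6.4.** *Suppose that $F\cap H$ contains a vertex that is $\pi$-later than $u$. Then we can find a marked vertex, or an increasing induced path $abc$ in $F\cap H$ such that $a\notin W$ and $(a,b)$ is forward.*

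*Proof of the claim.* We maintain an increasing triple $abc$ in $\mathrm{de}_\sigma(u)$ with three properties:

1. $(a,b)=(u,v)$ or $b\in F$;
2. $c\in F\cap H$;
3. $c$ reaches, along zero or more arcs, a vertex of $H$ that is $\pi$-later than $a$ and $b$.

Lemma 4.4 with $Y=\{y\in H\mid u<_\pi y\}$ finds an initial triple. Property 2 holds because no arc enters $H$. For property 3, extend the forcing path along arcs to $Y$. By $(\ast)$, its last vertex is then its $\pi$-latest one.

In one iteration, we first guess whether $b$ is the center of a violated triple. If so, $c$ is marked. Otherwise, every $c'$ for which $abc'$ is a triple is a child of $b$, and it lies in $F$ by property 1. Let $S$ be the set of vertices of $H$ that are reachable along zero or more arcs from $c$, or from such a vertex $c'$ with $b<_\pi c'$. Then $S\subseteq F$.

Let $y$ be the $\pi$-last vertex of $S$, and let
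$$a,\ b,\ s_0\to\dots\to s_r=y$$
be a path witnessing $y\in S$. It is increasing, and all $s_i$ lie in $F\cap H$. The vertex $y$ has a $\pi$-later neighbor $y'$ in $H$, since otherwise $y\notin X$ would be a potential-sink of $H$. Note that $y'\notin S$ and that $y'$ is $\pi$-later than the whole path.

The vertex $y'$ is not adjacent to both $a$ and $s_0$. Indeed, $s_0\to y'$ is not an arc, so $a\,y's_0$ would be a triple violated by $\pi$, although $a\notin X$. Let $a'$ be the last vertex of the path that is not adjacent to $y'$, and let $b'$ be its successor. Then $a'b'y'$ is a triple, as $b'<_\pi y'$. We have $a'\ne a$, since otherwise $y'\in S$. Thus $b'\in F\cap H$. If $a'b'y'$ is violated, then $b'$ is marked. Otherwise it is increasing and has properties 1–3, and we continue with it.

After the first iteration, the current triple satisfies $b\in F\cap H$ and $b<_\pi c$. Hence every later iteration produces a triple inside $F\cap H$ whose first pair is forward. The first vertex advances in $\sigma$ in each iteration. So within $6k+2$ iterations we obtain such a triple whose first vertex lies outside $W$, and we guess when to stop. ◇

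*Choosing the step.* In each round we guess whether the hypothesis of Claim 6.4 holds.

If it fails, then $(u,v)$ is backward. We find $z\in F\cap H$ and apply Lemma 4.5. This gives step (a), or a path $abc$ with $a\notin W$ and $a<_\pi u$. In the latter case, $(a,b)$ is processed before $(u,v)$.

If it holds, we apply the claim. A path returned by it has a forward pair $(a,b)$ with $a\in F$, and this pair is also processed before $(u,v)$. If the claim returns a marked vertex, we apply Lemma 4.5 to that vertex.

So either we perform step (a), or we have an increasing induced path $abc$ in $F\cap H$ with $a\notin W$ such that

- **(i)** $(a,b)$ is processed before $(u,v)$, or
- **(ii)** $a$ is a proper descendant of a marked vertex.

*Performing step (b).* Let $\sigma'$ order $G-U$ as $\sigma$ does and continue with $U$ as in Observation 2.3(1). A triple violated by $\sigma'$ lies in $Z$ if its center is in $U$. Otherwise it is also violated by $\sigma$. Moreover, $\mathrm{de}_{\sigma'}(a)\subseteq U\cup\mathrm{de}_\sigma(a)\subseteq U\cup F$. Since $a\notin W$, the pair $(a,b)$ is an anchor of $\sigma'$. By (I), its load is at most
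$$|Z|+|\mathrm{vio}_\sigma(\mathrm{de}_\sigma(a)\setminus U)|\ \le\ |\mathrm{vio}_\sigma(M\cup\mathrm{de}_\sigma(a))|\ \le\ s .$$

In case (ii), the last inequality is strict. To see this, let $y$ be the marked vertex and $p$ the center witnessing that it is marked. Then $p\notin\mathrm{de}_\sigma(a)$. Also $p\notin M$, since $y\notin U$ is $p$ or a child of $p$.

Thus the list we need is already available: it is $\mathcal F(s,(a,b))$ in case (i) and $\mathcal F(s-1,(a,b))$ in case (ii). Put $F'=F_{\sigma'}(a,b)$, and guess a member $Z'$ of this list with $F'\subseteq\mathrm{cl}(Z')$ and $|Z'|\le|\mathrm{vio}_{\sigma'}(F')|$. Also guess the subset $\mathrm{vio}_{\sigma'}(F'\cap U)$ of $Z$. Update
$$Z\leftarrow\big(Z\setminus\mathrm{vio}_{\sigma'}(F'\cap U)\big)\cup Z',\qquad M\leftarrow M\cup(F'\setminus U),$$
where $U$ denotes the old closure.

The removed triples have their centers in $\mathrm{cl}(Z')$. By Observation 2.3(3), neither $\mathrm{cl}(Z)$ nor $\mathrm{cl}(Z\cup B)$ loses a vertex. Both now contain $F'$, and hence all descendants of $c$ in $H$. The size of $Z$ grows by at most
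$$|\mathrm{vio}_{\sigma'}(F'\setminus U)|\le|\mathrm{vio}_\sigma(F'\setminus U)|.$$
By Lemma 4.2 for $\sigma'$, every $\sigma$-child of a vertex of $F'\setminus U$ lies in $U\cup F'$. Therefore (I) is preserved.

*The output.* At the end, $F\subseteq\mathrm{cl}(Z\cup B)$. We output $Z$ together with those triples of $B$ whose center is outside $U$. By Observation 2.3(3), its closure still contains $F$. Its size is at most
$$|\mathrm{vio}_\sigma(M)|+|\mathrm{vio}_\sigma(F\setminus U)|\le|\mathrm{vio}_\sigma(F)|.$$

There are $O(kn^2)$ lists to compute. Every list consulted has length at most $g(k)$, and every run has at most $k$ rounds. Hence the number of runs per list is bounded in terms of $k$. □

*Proof of Theorem 6.1.* Delete potential-sinks exhaustively and place them last. This does not change the optimum. If no vertex remains, we are done. If a vertex remains and $k=0$, we return $\perp$. Otherwise, we apply Lemma 6.2, return $\perp$ if it rejects, and compute $\pi$, $X$, and the lists of Lemma 6.3. We have $0<|X|\le3\cdot k!$.

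Suppose that $\sigma$ has cost at most $k$. Guess the $\sigma$-last vertex $x$ of $X$, and put $B=\emptyset$. As long as $G$ has no $B$-sink, apply Lemma 4.5 to $G$, $x$, and $B$, with $W=V(\mathrm{vio}_\sigma(V))$. Whenever it returns a violated triple, add that triple to $B$. After at most $k$ additions, one of two cases occurs.

1. The graph has a $B$-sink $y$. Put $R=\{y\}$, and let $Z\subseteq B$ be the set of triples centered at $y$.
2. The lemma returns an increasing path $abc$. As $a$ is a proper descendant of $x$, the set $\mathrm{de}_\sigma(a)$ avoids $X$, and $(a,b)$ is an anchor. Guess the member $Z\in\mathcal F(k,(a,b))$ provided by Lemma 6.3, and put $R=\mathrm{cl}(Z)$.

In both cases, $R$ is nonempty and can be placed last at cost at most $|Z|\le|\mathrm{vio}_\sigma(R)|$. Restricting $\sigma$ shows that $\mathrm{opt}(G-R)\le k-|Z|$. Moreover, $|Z|\ge1$, because $G$ has no potential-sink. We recurse on $G-R$ with parameter $k-|Z|$.

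The recursion has depth at most $k$, and its branching is bounded in terms of $k$. We check the cost of every ordering produced and return $\perp$ if none has cost at most $k$. □

## 7 CONCLUSIONS

We studied how well a PDAG can be oriented when it has no consistent extension. If the number of unavoidable new v-structures is bounded, an optimal orientation can be computed in polynomial time, with an exponent independent of the bound. Without such a bound, even a polylogarithmic approximation is impossible unless P = NP.

Two questions remain open. The first is whether the dependence on $k$ can be reduced to $2^{O(k\log k)}$, as for directed feedback arc set. The second is whether the result extends to weighted triples, which would allow the cost of a new v-structure to reflect the strength of the statistical evidence against it.
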